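\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\lcut}{\loss_{\mathrm{cutoff}}}
\newcommand{\lmar}{\loss_{\mathrm{margin}}}
\newcommand{\DRad}{\Delta_{\mathrm{Rad}}}
\newcommand{\Dfat}{\Delta_{\mathrm{fat}}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\paren}[1]{\left(#1\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Multiclass Margin Bounds in Metric Spaces\\ from One Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
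We give an elementary proof of the Kontorovich--Weiss margin bounds for
$k$-class Lipschitz classifiers in doubling metric spaces, including their
explicit constants. The only probabilistic step is Hoeffding's inequality,
with a union bound over the partial labelings of a fixed sequence of
partitions. It yields one inequality for each margin threshold. Setting the
threshold to $1$ gives the scale-sensitive bound, and averaging over
thresholds gives the bound previously obtained by chaining. No covering of a
function class, Lipschitz extension or symmetrization is needed. A short
variant removes the dependence on $k$ altogether.
\end{abstract}

\section{Introduction}

A Lipschitz score function that classifies a point correctly with a large
margin must predict the same label on a ball around that point. This is the
geometric reason why margin-regularized nearest neighbors generalize.
\citet{KW14} made it quantitative for $k$ classes. Their main result
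(Theorems 4 and 5 of that paper) bounds the risk of every $L$-Lipschitz score
function by its empirical loss on $n$ examples plus a term of order
\begin{equation}
\label{eq:intro}
\min\left\{
L\paren{\frac{\log k}{n}}^{\frac1{D+1}},\;
L^{\frac D2}\paren{\frac{\log k}{n}}^{\frac12}
\right\}.
\end{equation}
Here $D$ is the doubling dimension of the instance space and $1/L\in(0,1]$
is the margin. Their proof has two stages:
\begin{itemize}
\item[(i)] The score functions are converted into Lipschitz maps with values
in a star-shaped metric space. The metric entropy of these maps is estimated
by discretization and Lipschitz extension.
\item[(ii)] The estimate is inserted into two general theories. The first
rate in (\ref{eq:intro}) comes from the chaining integral of \citet{Dudley67}
and a Rademacher margin theorem \citep{MRT12}, and the second from a
scale-sensitive theorem of \citet{Guermeur07,Guermeur10}. Each is stratified
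over $L$.
\end{itemize}
We show that both stages can be dropped.

\paragraph{Main results.}
Cut the space into small cells, and label each cell on which the classifier is
constant with that constant. This partial labeling is correct on all sample
points of large margin, and wherever it is correct, so is the classifier.
Since $N$ cells have only $(k+1)^N$ partial labelings, a union bound controls
the risk in terms of the fraction of sample points with margin below $\theta$,
for all $\theta$ at once (Lemma~\ref{lem:main}). Integrating over
$\theta\in(0,1]$ gives the first rate in (\ref{eq:intro})
(Theorem~\ref{thm:margin}), and taking $\theta=1$ gives the second
(Theorem~\ref{thm:cutoff}). The two original bounds follow with their stated
constants (Corollary~\ref{cor:KW}).

If the count of labelings is replaced by the Cauchy--Schwarz inequality,
$\log k$ becomes an absolute constant (Theorem~\ref{thm:kfree}). This answers
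the question of \citet{KW14} about the optimal dependence of the risk bound on
$k$. We do not reprove their intermediate estimates on entropy and Rademacher
complexity, for which our argument has no use.

\paragraph{Related work.}
The earlier arguments most relevant here are of three kinds:
{\bf(I)} bounding the complexity of a function class,
{\bf(II)} partitioning the space, and
{\bf(III)} compressing the sample.
The first was used for binary Lipschitz classifiers by \citet{vLB04} and
\citet{GKK14}, and for $k$ classes by \citet{KW14}. The last paper obtains
$\log k$ from the fact that only one label can have positive margin at a given
point, and our count rests on the same fact. See also \citet{AR16} for
multiclass bounds in terms of sample width, a geometric notion of margin, and
\citet{ALMW26} for a characterization of the metric spaces in which Lipschitz
functions are learnable with margin.

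The closest argument to ours is of the second kind. \citet{XM12} use cells of
diameter below the margin, allow exceptional sample points, and take a union
bound over partitions; we borrow all three ideas. They control the $\ell_1$
deviation of the empirical measure over all cell--label pairs, which costs a
factor $\sqrt k$, as in the multiclass application of \citet{SGSR17}.
\citet{KDLH22} give a data-dependent refinement. Lemma~\ref{lem:main} is a
small modification of the Xu--Mannor argument, in which only sets with at most
one label per cell are controlled. For a Lipschitz loss, their method
approximates the loss on a single partition and gives the rate $n^{-1/(D+2)}$,
short of (\ref{eq:intro}); see Table~\ref{tab:comp}. Averaging over thresholds
closes this gap. The layer-cake formula behind that step is standard, but we
do not know of an earlier use of it in place of chaining in this setting.

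Arguments of the third kind \citep{GKN14,KSU16} are also short. They apply to
nearest-neighbor rules reconstructed from a small part of the sample, whereas
(\ref{eq:intro}) concerns every Lipschitz score function.

Finally, our weighted union bound is the usual Occam argument \citep{BEHW87},
and the view of a margin classifier as a partial labeling is familiar from
\citet{Long01} and \citet{AHHM21}.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l}
Source & margin loss & cutoff loss & group\\ \hline
\citet{XM12}$^*$ & $(kL^D/n)^{\frac1{D+2}}$ & $\sqrt{kL^D/n}$ & (II)\\
\citet{KW14} & $L(\frac{\log k}{n})^{\frac1{D+1}}$ & $\sqrt{L^D\log k/n}$ & (I)\\
Section~\ref{sec:risk} & $L(\frac{\log k}{n})^{\frac1{D+1}}$ & $\sqrt{L^D\log k/n}$ & (II)\\
Section~\ref{sec:kfree} & $L\,n^{-\frac1{D+1}}$ & $\sqrt{L^D/n}$ & (II)
\end{tabular}
\caption{Rates for fixed $D$ and fixed confidence.
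$(^*)$ Specialized to the present setting.}
\label{tab:comp}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Metric spaces.}
As in \citet{KW14}, $(\X,d)$ has diameter $1$ and doubling dimension
$D<\infty$. Thus $2^D$ is an integer, and each closed ball is contained in a
union of $2^D$ closed balls of half its radius. By induction, for every
$j\ge0$, the space is covered by
\[
N_j=2^{jD}
\]
balls of radius $2^{-j}$. Assigning each point to the first ball containing
it, we fix a partition $\Pi_j$ of $\X$ into at most $N_j$ nonempty Borel
{\em cells} of diameter at most $2^{1-j}$. Since $\X$ is not a single point,
$2^D\neq1$. Hence $D\ge1$, and the $N_j$ are distinct positive integers, so
\begin{equation}
\label{eq:sum}
\sum_{j\ge0}2^{-N_j}\le1.
\end{equation}

\paragraph{Scores, margins and losses.}
The label set $\Y$ has $k\ge2$ elements. The examples
$(X_1,Y_1),\dots,(X_n,Y_n)$ and the test pair $(X,Y)$ are independent with law
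$P$, and $P_n$ is the empirical measure of the examples. Let $\F_L$ be the set
of {\em score functions} $f:\X\times\Y\to\R$ such that every $f(\cdot,y)$ is
$L$-Lipschitz. The classifier and the margin of $f$ are
\[
g_f(x)=\operatorname*{argmax}_{y\in\Y}f(x,y),\qquad
\gamma_f(x,y)=\tfrac12\Big(f(x,y)-\sup_{y'\ne y}f(x,y')\Big),
\]
with ties broken in any measurable way. A finite-valued supremum of
$L$-Lipschitz functions is $L$-Lipschitz, so
\begin{equation}
\label{eq:facts}
\gamma_f(\cdot,y)\text{ is $L$-Lipschitz},\qquad
\gamma_f(x,y)>0\ \Longrightarrow\ g_f(x)=y.
\end{equation}

The two losses are
\[
\lcut(u)=\pred{u<1},\qquad
\lmar(u)=\max\{0,\min\{1,1-u\}\}=\int_0^1\pred{u<\theta}\,d\theta,
\]
and $\lmar\le\lcut$. Write $\wh\E$ for the average over the sample and put
$\wh e_f(\theta)=P_n(\gamma_f<\theta)$. Then
\begin{equation}
\label{eq:layer}
\wh\E[\lcut(\gamma_f)]=\wh e_f(1),\qquad
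\wh\E[\lmar(\gamma_f)]=\int_0^1\wh e_f(\theta)\,d\theta.
\end{equation}
\citet{KW14} evaluate the losses on a truncated projection $h_f$ in place of
$\gamma_f$. The values are the same: at the predicted label
$h_f=\min\{1,\gamma_f\}$, and at every other label both $h_f$ and $\gamma_f$
are nonpositive.

\paragraph{Concentration.}
Logarithms are natural unless a base is shown. We fix $\delta\in(0,1)$ and put
\[
\kappa=\log 3k,\qquad \tau=\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
The only outside result used in Section~\ref{sec:risk} is the inequality of
\citet{Hoeffding63}: for a fixed measurable set $A$ and $t>0$, the event
$P_n(A)-P(A)>t$ has probability at most $e^{-2nt^2}$.

\section{Risk bounds}
\label{sec:risk}

Section~\ref{sec:count} bounds the risk at every margin threshold, on a single
event of probability at least $1-\delta$. The rest is deterministic.
Sections~\ref{sec:margin} and~\ref{sec:cutoff} derive the two rates, and
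Section~\ref{sec:combined} compares the constants with those of \citet{KW14}.

\subsection{Counting partial labelings}
\label{sec:count}

\begin{lemma}
\label{lem:main}
There is an event of probability at least $1-\delta$ on which, for all $L>0$,
$f\in\F_L$ and $0<\theta\le4L$,
\begin{equation}
\label{eq:main}
\P(g_f(X)\ne Y)\le
\wh e_f(\theta)+\sqrt{\frac{\kappa}{2n}\paren{\frac{4L}{\theta}}^{D}}+\tau.
\end{equation}
\end{lemma}

\begin{proof}
Let $\A_j$ consist of the unions of {\em blocks} $C\times\{y\}$, with
$C\in\Pi_j$ and $y\in\Y$, that use each cell $C$ at most once. Then
$|\A_j|\le(k+1)^{N_j}$. By Hoeffding's inequality, a given $A\in\A_j$ violates
\begin{equation}
\label{eq:event}
P_n(A)-P(A)\le\sqrt{\frac{\kappa N_j}{2n}}+\tau
\end{equation}
with probability at most $\delta(3k)^{-N_j}$. Since $(k+1)/(3k)\le1/2$, the
union bound and (\ref{eq:sum}) show that, with probability at least
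$1-\delta$, (\ref{eq:event}) holds for all $j\ge0$ and all $A\in\A_j$.

Suppose that it does. Given $L,f,\theta$, choose $j\ge0$ with
$2L/\theta<2^j\le4L/\theta$. Then $N_j\le(4L/\theta)^D$, and the cells of
$\Pi_j$ have diameter less than $\theta/L$. Let $A\in\A_j$ be the union of the
blocks $C\times\{y\}$ for which $g_f\equiv y$ on $C$. Clearly
\[
P(A)\le1-\P(g_f(X)\ne Y).
\]
If $\gamma_f(x,y)\ge\theta$, then by (\ref{eq:facts}) the function
$\gamma_f(\cdot,y)$ is positive on the cell of $x$, so $g_f\equiv y$ there and
$(x,y)\in A$. Hence
\[
P_n(A)\ge1-\wh e_f(\theta).
\]
Substituting these two estimates into (\ref{eq:event}) gives (\ref{eq:main}).
\end{proof}

\subsection{Margin-loss analysis}
\label{sec:margin}

The left side of (\ref{eq:main}) does not depend on $\theta$, and by
(\ref{eq:layer}) the average of $\wh e_f(\theta)$ is exactly the empirical
margin loss. So we integrate.

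\begin{theorem}
\label{thm:margin}
On the event of Lemma~\ref{lem:main}, for all $L\ge1/2$ and $f\in\F_L$,
\[
\P(g_f(X)\ne Y)\le
\wh\E[\lmar(\gamma_f)]+8L\paren{\frac{\kappa}{n}}^{\frac1{D+1}}+\tau.
\]
\end{theorem}

\begin{proof}
Put $a=4L(\kappa/n)^{1/(D+1)}$. The quantity
$\P(g_f(X)\ne Y)-\wh e_f(\theta)-\tau$ never exceeds $1$. For
$a\le\theta\le1$, Lemma~\ref{lem:main} bounds it by
\[
\sqrt{\frac{\kappa}{2n}\paren{\frac{4L}{\theta}}^{D}}
=\sqrt{\frac{a}{8L}\paren{\frac a\theta}^{D}}
\le\frac{a}{2\sqrt\theta},
\]
because $D\ge1$ and $8L\ge4$. Its integral over $(0,1]$ is therefore at most
$a+\int_0^1\frac{a}{2\sqrt\theta}\,d\theta=2a$. Now apply (\ref{eq:layer}).
\end{proof}

\subsection{Cutoff-loss analysis}
\label{sec:cutoff}

\begin{theorem}
\label{thm:cutoff}
On the event of Lemma~\ref{lem:main}, for all $L\ge1/4$ and $f\in\F_L$,
\[
\P(g_f(X)\ne Y)\le
\wh\E[\lcut(\gamma_f)]+\sqrt{\frac{\kappa(4L)^D}{2n}}+\tau.
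\]
\end{theorem}

\begin{proof}
Take $\theta=1$ in (\ref{eq:main}).
\end{proof}

\subsection{Combined bound}
\label{sec:combined}

The complexity terms in Theorems 4 and 5 of \citet{KW14} are, respectively,
\begin{align*}
\DRad&=8L\paren{\frac{\log5k}{n}}^{\frac1{D+1}}
+\sqrt{\paren{\frac{\log\log_22L}{n}}_{+}}
+\sqrt{\frac{\log(2/\delta)}{2n}},\\
\Dfat&=\sqrt{\frac2n\paren{2(16L)^D\log20k+\log\frac{2L}{\delta}}}+\frac1n.
\end{align*}

\begin{corollary}[Kontorovich and Weiss]
\label{cor:KW}
With probability at least $1-\delta$, the following hold simultaneously for
all $L$ in the indicated ranges, all $f\in\F_L$ and both losses $\loss$:
\begin{align}
\P(g_f(X)\ne Y)&\le\wh\E[\loss(\gamma_f)]+\DRad
&&(L\ge1/2),\label{eq:KWrad}\\
\P(g_f(X)\ne Y)&\le\wh\E[\lcut(\gamma_f)]+\Dfat
&&(L\ge1/16).\label{eq:KWfat}
\end{align}
In particular, for $L\ge1/2$ the risk is at most
$\wh\E[\lcut(\gamma_f)]+\min\{\DRad,\Dfat\}$.
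\end{corollary}

\begin{proof}
Theorem~\ref{thm:margin} implies (\ref{eq:KWrad}) term by term. For
(\ref{eq:KWfat}), put $M=(16L)^D\ge1$ and apply Theorem~\ref{thm:cutoff} to
$\F_{4L}\supseteq\F_L$. The resulting complexity term is
\[
\sqrt{\frac{\kappa M}{2n}}+\tau
\le\sqrt{\frac{M\log20k+\log(1/\delta)}{n}}\le\Dfat,
\]
where the last step uses $3M\log20k+2\log2L\ge3\log40-2\log8>0$.
\end{proof}

Both ranges contain the range $L\ge1$ of (\ref{eq:intro}). The original
theorems are worded for all $L>0$, but this cannot be meant literally: $\DRad$
is undefined for $L<1/2$, and (\ref{eq:KWfat}) has a counterexample for every
$L<1/16$ (Appendix~\ref{app:small}). Since the classes $\F_L$ are nested,
score functions with smaller Lipschitz constants are covered by the bounds at
the endpoints.

\section{Extensions}
\label{sec:ext}

The proof is now complete. We record two improvements, obtained by changing
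the count in Lemma~\ref{lem:main} and the estimate of the integral in
Theorem~\ref{thm:margin}.

\subsection{Removing the dependence on $k$}
\label{sec:kfree}

The number of classes entered only through the proof of (\ref{eq:event}).
However many blocks there are, a set in $\A_j$ uses at most $N_j$ of them, and
the variances of the empirical masses of all the blocks sum to at most $1/n$.
This leads to the following result, proved in Appendix~\ref{app:kfree}. When
$\Y$ is infinite, we consider only score functions for which the maximum
defining $g_f$ is attained.

\begin{theorem}
\label{thm:kfree}
For every finite or countable $\Y$ with at least two elements,
Lemma~\ref{lem:main} and Theorems~\ref{thm:margin} and~\ref{thm:cutoff} hold
with $\kappa=6$.
\end{theorem}

Thus $\log k$ may be replaced by $1$ in both terms of (\ref{eq:intro}).

\subsection{A faster rate for $D>2$}

Put $b=4L(\kappa/2n)^{1/D}$, so that the middle term of (\ref{eq:main}) is
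$(b/\theta)^{D/2}$. For $D>2$,
\[
\int_0^\infty\min\{1,(b/\theta)^{D/2}\}\,d\theta=\frac{Db}{D-2}.
\]
Integrating as in Theorem~\ref{thm:margin}, we find that on the same event,
for all $L\ge1/4$ and $f\in\F_L$,
\[
\P(g_f(X)\ne Y)\le\wh\E[\lmar(\gamma_f)]
+\frac{4DL}{D-2}\paren{\frac{\kappa}{2n}}^{\frac1D}+\tau.
\]
Either value of $\kappa$ may be used. The exponent $1/D$ is the one that
chaining gives for two classes \citep[cf.][]{vLB04}.

\appendix

\section{Proof of the $k$-free bound}
\label{app:kfree}

We use the inequality of \citet{McDiarmid89}: if a function $Z$ of $n$
independent variables changes by at most $1/n$ when any one of them is
changed, then $Z>\E Z+s$ with probability at most $e^{-2ns^2}$, for every
$s>0$. Applying Cauchy--Schwarz over a partition is a standard device; see
\citet[Lemma 13]{More26} for a recent instance with real-valued functions.

\begin{proof}[Proof of Theorem~\ref{thm:kfree}]
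It suffices to show that, with probability at least $1-\delta$,
(\ref{eq:event}) holds with $\kappa=6$ for all $j$ and all $A\in\A_j$. Let
$Z_j$ be the supremum of $P_n(A)-P(A)$ over the countable family $\A_j$. Each
such $A$ is a disjoint union of at most $N_j$ blocks, so by Cauchy--Schwarz
\[
Z_j\le\Big(N_j\sum_B\big(P_n(B)-P(B)\big)^2\Big)^{1/2},
\]
where $B$ runs over all blocks $C\times\{y\}$ with $C\in\Pi_j$. These
partition $\X\times\Y$, and $\E(P_n(B)-P(B))^2\le P(B)/n$. Jensen's inequality
therefore gives $\E Z_j\le\sqrt{N_j/n}$.

Changing one example changes $Z_j$ by at most $1/n$. By McDiarmid's inequality
with $s=\sqrt{N_j/(2n)}+\tau$,
\[
Z_j\le(1+\sqrt2)\sqrt{\frac{N_j}{2n}}+\tau\le\sqrt{\frac{6N_j}{2n}}+\tau
\]
except with probability at most $\delta e^{-N_j}$. By (\ref{eq:sum}), these
probabilities sum to at most $\delta$.
\end{proof}

\section{Small Lipschitz constants}
\label{app:small}

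The following examples explain the ranges of $L$ in Corollary~\ref{cor:KW}.
Let $\X$ consist of $m\ge2$ points at mutual distance $1$, so that
$D=\log_2m$. Let $Y$ be uniform on $\Y$, and take $f(x,y)=2\cdot\pred{y=Y_1}$.
This function belongs to every $\F_L$ and has risk $1-1/k$. Both of its
empirical losses vanish when all the sample labels agree.

Fix $L<1/16$ and take $k=2$, $n=3$ and $\delta=2L$. As $m\to\infty$, we have
$(16L)^D\to0$, so $\Dfat\to1/3$, which is less than the risk $1/2$. The three
labels agree with probability $1/4>\delta$. Hence, for large $m$,
(\ref{eq:KWfat}) fails with probability greater than $\delta$.

For $L<1/2$, the middle term of $\DRad$ involves the logarithm of a negative
number. Reading that term as zero does not extend (\ref{eq:KWrad}) to all
$L>0$. Indeed, with $k=10$, $n=1$ and $\delta=1/2$, the right side would tend
to $\sqrt{\log2}<0.84$ as $L\to0$, while the risk is $0.9$.

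\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)]{AHHM21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes.
In {\em FOCS}, 2021.

\bibitem[Anthony and Ratsaby(2016)]{AR16}
M.~Anthony and J.~Ratsaby.
Multi-category classifiers and sample width.
{\em J. Comput. Syst. Sci.}, 82(8):1223--1231, 2016.

\bibitem[Ashlagi et~al.(2026)]{ALMW26}
Y.~Ashlagi, R.~Livni, S.~Moran, and T.~Waknine.
Margin in abstract spaces.
arXiv:2603.07221, 2026.

\bibitem[Blumer et~al.(1987)]{BEHW87}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor.
{\em Inform. Process. Lett.}, 24(6):377--380, 1987.

\bibitem[Dudley(1967)]{Dudley67}
R.~M. Dudley.
The sizes of compact subsets of Hilbert space and continuity of Gaussian
processes.
{\em J. Funct. Anal.}, 1(3):290--330, 1967.

\bibitem[Gottlieb et~al.(2014a)]{GKK14}
L.-A. Gottlieb, A.~Kontorovich, and R.~Krauthgamer.
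Efficient classification for metric data.
{\em IEEE Trans. Inform. Theory}, 60(9):5750--5759, 2014.

\bibitem[Gottlieb et~al.(2014b)]{GKN14}
L.-A. Gottlieb, A.~Kontorovich, and P.~Nisnevitch.
Near-optimal sample compression for nearest neighbors.
arXiv:1404.3368, 2014.

\bibitem[Guermeur(2007)]{Guermeur07}
Y.~Guermeur.
VC theory of large margin multi-category classifiers.
{\em J. Mach. Learn. Res.}, 8:2551--2594, 2007.

\bibitem[Guermeur(2010)]{Guermeur10}
Y.~Guermeur.
Sample complexity of classifiers taking values in $\R^Q$, application to
multi-class SVMs.
{\em Comm. Statist. Theory Methods}, 39, 2010.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Kawaguchi et~al.(2022)]{KDLH22}
K.~Kawaguchi, Z.~Deng, K.~Luh, and J.~Huang.
Robustness implies generalization via data-dependent generalization bounds.
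arXiv:2206.13497, 2022.

\bibitem[Kontorovich et~al.(2016)]{KSU16}
A.~Kontorovich, S.~Sabato, and R.~Urner.
Active nearest-neighbor learning in metric spaces.
arXiv:1605.06792, 2016.

\bibitem[Kontorovich and Weiss(2014)]{KW14}
A.~Kontorovich and R.~Weiss.
Maximum margin multiclass nearest neighbors.
In {\em ICML}, PMLR 32(2):892--900, 2014. arXiv:1401.7898.

\bibitem[Long(2001)]{Long01}
P.~M. Long.
On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses.
In {\em COLT}, 2001.

\bibitem[von Luxburg and Bousquet(2004)]{vLB04}
U.~von Luxburg and O.~Bousquet.
Distance-based classification with Lipschitz functions.
{\em J. Mach. Learn. Res.}, 5:669--695, 2004.

\bibitem[McDiarmid(1989)]{McDiarmid89}
C.~McDiarmid.
On the method of bounded differences.
In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press,
1989.

\bibitem[Mohri et~al.(2012)]{MRT12}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
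{\em Foundations of Machine Learning}. MIT Press, 2012.

\bibitem[More et~al.(2026)]{More26}
M.~More, A.~Das, J.~Ponde, H.~Mandal, V.~Varadarajan, and D.~Gupta.
Does order matter: Connecting the law of robustness to robust generalization.
arXiv:2602.20971, 2026.

\bibitem[Sokoli\'c et~al.(2016)]{SGSR17}
J.~Sokoli\'c, R.~Giryes, G.~Sapiro, and M.~R.~D. Rodrigues.
Robust large margin deep neural networks.
arXiv:1605.08254, 2016.

\bibitem[Xu and Mannor(2012)]{XM12}
H.~Xu and S.~Mannor.
Robustness and generalization.
{\em Mach. Learn.}, 86(3):391--423, 2012. arXiv:1005.2243.

\end{thebibliography}

\end{document}
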